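\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}

\title{Exact Representation of Copulas by One-Factor Models\\ with Smooth and Monotone Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-parametric estimators of the one-factor copula model assume that the linking copulas are smooth and stochastically increasing. This paper asks what these assumptions say about the copula of a fixed number $d$ of observed variables. We show that every positive copula density with more than $s^*=(d-1)\{(d+2)p+1\}/2$ derivatives is exactly a one-factor copula density with $p$ times continuously differentiable links. The threshold is sharp: below it, a generic density has no such representation. Above it, even the model with stochastically increasing links has non-empty interior, so it imposes no equality constraints. In particular, a weak second factor added to a Frank model is absorbed exactly by a single monotone factor. Moreover, the links of the Frank, Clayton and Gumbel one-factor models are not identified among smooth, stochastically increasing links in any fixed dimension.
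\end{abstract}

\section{Introduction}

Factor copula models describe the dependence among many variables through a few latent variables, given which the observed ones are independent. They were introduced in general form by \citet{KJ13} and contain the Gaussian factor model. Extensions with conditional dependence were studied by \citet{UM16}, and \citet{HP26} place factor copulas in a larger family of mixture constructions.

The bivariate copulas that link each variable to the factor are usually taken from parametric families. \citet{KJ22} and \citet{FJ24} select and fit them with proxies for the latent variables. \citet{GKTW25} combine a proxy with kernel smoothing and drop the parametric form. They assume that the linking copula densities are $p$ times continuously differentiable and stochastically increasing, and they let the number of variables grow. In their application, a scree plot decides whether one factor is adequate, and one sample is shortened because the plot suggests a second factor.

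This raises the question of which copulas belong to the non-parametric model. In the Gaussian model, one factor forces the tetrad equalities $\rho_{13}\rho_{24}=\rho_{14}\rho_{23}$, and a generic second factor violates them however weak it is \citep{DSS07}. At the other extreme, one factor with unrestricted links is no assumption at all, because the factor can encode the whole observed vector \citep{SZ81,HR86}. The links obtained in this way are singular. Smooth links give approximations, for instance through Bernstein copulas \citep{SS04}, but without control of their derivatives in the limit. For two variables and without positivity, exact representation amounts to factorizing a smooth integral kernel; see \citet{BS77} for the singular value bounds that limit this, and \citet{TKNN12} for factorizations of very smooth kernels.

Monotone links have been studied mostly in psychometrics. \citet{HR86} derived necessary inequalities, known as conditional association. \citet{JE97} characterized monotone one-factor models for infinite sequences of variables. For binary variables, \citet{D01} and \citet{He23} proved that the links become identified as the number of variables grows. For three continuous variables, \citet{HS08} obtained identification among models that satisfy injectivity conditions. These results do not say whether a given smooth copula of fixed dimension has smooth, or smooth and monotone, links.

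To our knowledge, that question has not been studied. We find the sharp amount of smoothness that guarantees a representation with $p$ times differentiable links. We also show that the same threshold decides whether the monotone model has interior points. The construction borrows from \citet{Nash54} the idea of removing an error by successive small and rapid oscillations. The converse is an entropy argument in the tradition of \citet{V54} and \citet{KT59}. A direct comparison of entropies only gives the necessary condition $s\ge dp/2$ on the smoothness $s$ of the density. The true threshold is quadratic in $d$.

Section~\ref{sec:method} describes the model and the construction and states the main results. Section~\ref{sec:examples} checks the assumptions for common copula families, and Section~\ref{sec:stat} gives the consequences for testing and identification. Section~\ref{sec:disc} lists open problems. The proofs are in the Appendix.

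\section{Methodology}\label{sec:method}

Throughout, $d\ge2$ and $p\ge1$ are fixed integers. For an integer $k$, the norm of $\CC^k$ is the largest supremum norm of a partial derivative of order at most $k$. For non-integer $s$, $\CC^s$ is the usual H\"older space. All intervals have positive length.

\subsection{One-factor copula models}

Let $U_1,\ldots,U_d$ and $V$ be uniform on $(0,1)$, with the $U_j$ independent given $V$. If $(U_j,V)$ has copula density $c_j$, called the $j$th \emph{link}, then $(U_1,\ldots,U_d)$ has density
\begin{equation}\label{model}
c(u_1,\ldots,u_d)=\int_0^1\prod_{j=1}^d c_j(u_j,v)\,\dd v .
\end{equation}
The link is \emph{stochastically increasing} (SI) if $C_j(u|v)=\int_0^u c_j(x,v)\,\dd x$ is non-increasing in $v$ for every $u$.

\begin{remark}\label{rem:margin}
Suppose that \eqref{model} holds for a copula density $c$ and functions $c_j\ge0$ with $\int_0^1c_j(u,v)\,\dd u=1$. Integrating out all variables except $u_j$ gives $\int_0^1c_j(u_j,v)\,\dd v=1$. Hence each $c_j$ is automatically a copula density.
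\end{remark}

Let $\mathcal P^s$ be the set of strictly positive copula densities in $\CC^s([0,1]^d)$, with the $\CC^s$ topology. It is an open subset of a closed affine subspace of a Banach space. By Baire's theorem, a meagre subset of $\mathcal P^s$, that is, a countable union of nowhere dense sets, has dense complement. Define
\begin{equation}\label{sstar}
\nu=\frac{(d-1)(d+2)}{2},\qquad s^*=p\,\nu+\frac{d-1}{2}.
\end{equation}
For twice differentiable links, $s^*$ equals $4.5$, $11$ and $19.5$ when $d=2$, $3$ and $4$.

\subsection{Proposed construction}

We start from a smooth model and change its links so that its density changes by a prescribed function $f$. The steps are described informally here and carried out in Appendix~\ref{app:prop}.

\begin{itemize}
\item \textbf{Separating the scales.} We treat $f$ one dyadic frequency $M$ at a time. Each frequency and each subset of the variables receives its own short interval of factor values.

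\item \textbf{Introducing auxiliary factors.} An interaction of all $d$ variables at frequency $M$ can be produced by $d-1$ independent angles $t_1,\ldots,t_{d-1}$. Variable $j<d$ depends only on $t_j$, and variable $d$ depends on all the angles. With well chosen signs, this costs a factor of about $M^{(d-1)/2}$ in amplitude.

\item \textbf{Winding them into one factor.} We set $t_j=\Lambda^{j-1}t$ with $\Lambda$ of order $M$, which leaves the relevant averages unchanged. The $d$ links then oscillate at frequencies $M,M^2,\ldots,M^{d-1},M^{d-1}$, whose product is $M^\nu$. Keeping $p$ derivatives bounded costs a further factor $M^{p\nu}$, for a total of $M^{s^*}$.

\item \textbf{Removing the error.} The oscillations are nearly orthogonal to the original smooth links. The small error that remains is passed to the next scale.
\end{itemize}

\subsection{Representation properties}

The construction gives the following result.

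\begin{proposition}\label{prop}
Let $\mu=\mu_1\otimes\cdots\otimes\mu_d$ be a product probability measure on $[0,1]^d$ and let $I$ be a compact interval. Let $b_j\in\CC^\infty([0,1]\times I)$ satisfy $\int b_j(x,v)\,\mu_j(\dd x)=1$ for $v\in I$. For all $s>s^*$ and $B,\varepsilon>0$ there is $\delta>0$ with the following property. If
\[
f\in\CC^s([0,1]^d),\qquad \|f\|_{\CC^s}\le B,\qquad \|f\|_\infty\le\delta,\qquad \int f\,\dd\mu=0,
\]
then there are $g_j\in\CC^p([0,1]\times\RR)$, vanishing for $v\notin I$, such that $\|g_j\|_{\CC^p}\le\varepsilon$, $\int g_j(x,v)\,\mu_j(\dd x)=0$ and
\begin{equation}\label{absorb}
\int_I\Big[\prod_{j=1}^d(b_j+g_j)(x_j,v)-\prod_{j=1}^d b_j(x_j,v)\Big]\dd v=f(x_1,\ldots,x_d).
\end{equation}
If in addition $f\in\CC^\infty$, the $g_j$ can be taken in $\CC^\infty$.
\end{proposition}
The proof is in Appendix~\ref{app:prop}. Our first theorem concerns smoothness alone.

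\begin{theorem}\label{thm:smooth}
\begin{itemize}
\item[(a)] If $s>s^*$, every $c\in\mathcal P^s$ has a representation \eqref{model} with strictly positive links in $\CC^p([0,1]^2)$. If $c\in\CC^\infty([0,1]^d)$, the links can be taken in $\CC^\infty([0,1]^2)$.
\item[(b)] If $0<s<s^*$, the densities that have a representation \eqref{model} with links in $\CC^p([0,1]^2)$ form a meagre subset of $\mathcal P^s$.
\end{itemize}
\end{theorem}
The two parts are proved in Appendices~\ref{app:pos} and~\ref{app:neg}.

SI links force non-negative correlations, so part (a) cannot hold for them globally. It does hold near any model that satisfies the following assumption.

\begin{assumption}\label{ass}
The density $c^0$ has the form \eqref{model} with SI links $c_j^0$. There are a compact interval $I\subset(0,1)$ and $\kappa>0$ such that, for all $j$ and $(u,v)\in(0,1)\times I$:
\begin{itemize}
\item[(a)] $c_j^0(u,v)=w_j(u)\,b_j(\tau_j(u),v)$, where $b_j\in\CC^\infty([0,1]\times I)$ is strictly positive, $w_j$ is a positive probability density on $(0,1)$, $\tau_j$ is an increasing homeomorphism of $[0,1]$, and $w_j,\tau_j$ are $\CC^\infty$ on $(0,1)$;
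\item[(b)] $\partial_vC_j^0(u|v)\le-\kappa\,C_j^0(u|v)\{1-C_j^0(u|v)\}$.
\end{itemize}
\end{assumption}

\begin{remark}
For links that are smooth and positive on the closed square, (a) holds with $w_j=1$ and $\tau_j(u)=u$. The general form allows tail dependence; see Section~\ref{sec:examples}.
\end{remark}

\begin{theorem}\label{thm:SI}
Let Assumption~\ref{ass} hold, and let $s>s^*$ and $B,\varepsilon>0$. There is $\delta>0$ such that every copula density of the form
\[
c(\boldsymbol u)=c^0(\boldsymbol u)+f(\tau_1(u_1),\ldots,\tau_d(u_d))\prod_{j=1}^dw_j(u_j),\qquad \|f\|_{\CC^s}\le B,\quad\|f\|_\infty\le\delta,
\]
has a representation \eqref{model} with SI links
\begin{equation}\label{newlinks}
c_j(u,v)=c_j^0(u,v)+w_j(u)\,g_j(\tau_j(u),v).
\end{equation}
Here $\|g_j\|_{\CC^p}\le\varepsilon$, $g_j$ vanishes for $v\notin I$, and $\partial_vC_j\le\frac12\partial_vC_j^0$ for $v\in I$. If $f\in\CC^\infty$, the $g_j$ can be taken in $\CC^\infty$.
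\end{theorem}
The proof is in Appendix~\ref{app:pos}.

\begin{remark}
Apply Theorem~\ref{thm:SI} to Frank links, for which $w_j=1$ and $\tau_j(u)=u$. Together with Theorem~\ref{thm:smooth}(b), this shows that the model with SI links in $\CC^p([0,1]^2)$ has non-empty interior in $\mathcal P^s$ when $s>s^*$ and is meagre when $s<s^*$. In the first case, a real-analytic functional on the convex set $\mathcal P^s$ that vanishes on the model vanishes identically. Thus the model has no analogue of the tetrad equalities.
\end{remark}

\begin{remark}
Theorem~\ref{thm:smooth}(b) uses the boundedness of the derivatives of the links. It makes no claim about links that are differentiable only on the open square.
\end{remark}

\section{Parametric examples}\label{sec:examples}

We check Assumption~\ref{ass} for the Frank family and for the Clayton and Gumbel families used in the simulations of \citet{GKTW25}. Any compact $I\subset(0,1)$ will do, and we drop the index $j$. We begin with part (a).

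\begin{itemize}
\item \textbf{Frank, $\theta>0$.} The density is smooth and positive on $[0,1]^2$.

\item \textbf{Clayton, $\theta>0$.} Take $w(u)=(1+\theta)u^\theta$, $\tau(u)=u^\theta$ and
\[
b(x,v)=v^{-\theta-1}\{1+x(v^{-\theta}-1)\}^{-2-1/\theta}.
\]

\item \textbf{Gumbel, $\theta>1$.} With $y=-\log u$, $z=-\log v$ and $R=(y^\theta+z^\theta)^{1/\theta}$, the density is
\[
e^{y+z-R}(yz)^{\theta-1}R^{1-2\theta}(R+\theta-1).
\]
Let $w(u)$ be its value at $v=1/2$. The ratio of the density to $w$ is a positive smooth function of $(y^\theta,z)$ near $y=0$, and of $(y^{-1},y^{1-\theta},z)$ near $y=\infty$. Define $\tau$ by $\log y=\cot(\pi\tau)$. These powers of $y$ then extend smoothly, with all derivatives zero, to $\tau=1$ and $\tau=0$ respectively. So the ratio is smooth and positive for $(\tau,v)\in[0,1]\times I$.
\end{itemize}

For part (b), note that all three copulas are Archimedean, with a generator $\varphi$ that is the Laplace transform of a non-degenerate positive variable. Hence $(\log\varphi'')''>0$, and the logarithm of the copula density has a positive mixed derivative. It follows that the link is SI and that $\ell(x,v)=\partial_v\log b(x,v)$ is strictly increasing in $x$. Put $X=\tau(U)$ and $x=\tau(u)$. Given $V=v$, the score $\ell(X,v)$ has mean zero, so
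\[
\frac{\partial_vC^0(u|v)}{C^0(u|v)\{1-C^0(u|v)\}}
=\mathrm E\{\ell(X,v)\mid X\le x,V=v\}-\mathrm E\{\ell(X,v)\mid X>x,V=v\}.
\]
The right side is negative. It extends continuously to $[0,1]\times I$, with the negative values $\ell(0,v)$ at $x=0$ and $-\ell(1,v)$ at $x=1$. Compactness gives (b).

\section{Statistical consequences}\label{sec:stat}

The first consequence concerns the two-factor copula of \citet{KJ13}. With links $c_j^0$ to the first factor and $e_{j,\vartheta}$ to the second, its density is
\[
c_\vartheta(\boldsymbol u)=\int_0^1\!\!\int_0^1\prod_{j=1}^dc_j^0(u_j,v)\,e_{j,\vartheta}\big(C_j^0(u_j|v),v'\big)\,\dd v\,\dd v'.
\]

\begin{corollary}\label{cor:two}
Let the $c_j^0\in\CC^\infty([0,1]^2)$ satisfy Assumption~\ref{ass} with $w_j=1$ and $\tau_j(u)=u$. Let the copula densities $e_{j,\vartheta}(u,v)$ be jointly $\CC^\infty$ for $(u,v)\in[0,1]^2$ and $\vartheta$ near $0$, with $e_{j,0}=1$. For example, all links may be Frank copulas. Then for all sufficiently small $|\vartheta|$, $c_\vartheta$ is a one-factor copula density with SI links in $\CC^\infty([0,1]^2)$.
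\end{corollary}

A level-$\alpha$ test of the smooth SI one-factor model therefore rejects these two-factor copulas with probability at most $\alpha$, whatever the sample size.

\begin{remark}\label{rem:gauss}
Some condition on the tails is needed, since the conclusion fails in the Gaussian family. Let $Z_1,\ldots,Z_4$ be non-degenerate jointly Gaussian scores with $\rho_{13}\rho_{24}\ne\rho_{14}\rho_{23}$. An SI one-factor representation would give $\mathrm{Cov}(Z_1,Z_2\mid\mathcal A)\ge0$ for every event $\mathcal A$ of positive probability determined by $(Z_3,Z_4)$ \citep{HR86}. The regression of $(Z_1,Z_2)$ on $(Z_3,Z_4)$ is an invertible linear map. Let $\mathcal A$ be the event that it lies within distance $1$ of $(t,-t)$ or $(-t,t)$. The conditional covariance then tends to $-\infty$ as $t\to\infty$, so no such representation exists.
\end{remark}

The second consequence is that, on part of the range of the factor, the links can be moved in any smooth direction without changing the observed distribution.

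\begin{corollary}\label{cor:ident}
Let Assumption~\ref{ass} hold, and let $J$ be a compact interval in the interior of $I$. Let $h_j\in\CC^\infty([0,1]\times\RR)$ vanish for $v\notin J$ and satisfy $\int_0^1h_j(\tau_j(u),v)w_j(u)\,\dd u=0$. Then for all sufficiently small $|t|$, the same density $c^0$ has a representation with SI links \eqref{newlinks} in which $g_j\in\CC^\infty$ and $g_j=t\,h_j$ for $v\in J$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:pos}.

In particular, for Frank, Clayton or Gumbel links and any fixed $d$, no value $c_j^0(u,v)$ with $(u,v)\in(0,1)^2$ is identified among smooth SI links. The condition $d\to\infty$ under which \citet{GKTW25} estimate the links is thus needed by every method that assumes only smoothness and monotonicity, even in these standard models. This does not conflict with \citet{HS08}, whose injectivity conditions restrict the competing model as well as the true one.

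\section{Discussion}\label{sec:disc}

In fixed dimension, a single factor with smooth links excludes no sufficiently smooth positive copula density. The testable content of the model then comes from monotonicity. It consists of inequalities, none of which is binding at a Frank model. The number of factors in a non-parametric copula model is therefore a weaker notion than the number of factors in a Gaussian model.

Several questions remain open:
\begin{itemize}
\item The borderline case $s=s^*$ is not covered by Theorem~\ref{thm:smooth}.
\item Our $\delta$ depends on $d$, and we have not tried to make it numerically useful. Its rate of decay would show how many variables are needed to reveal a second factor of given strength.
\item We do not know the threshold for SI links on which no smoothness is imposed.
\end{itemize}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

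Regard $[0,1]$ as an arc of $\TT=\RR/2\pi\mathbb Z$ and the $\mu_j$ as measures on $\TT$. Extend $f$ to $\TT^d$ and $b_j$ to $\TT\times I$ by the reflection operator of \citet{Seeley64} in each coordinate, followed by a cut-off. This extension is bounded in the supremum norm and on every $\CC^s$. We solve \eqref{absorb} on all of $\TT^d$. Fix
\[
\sigma\in(s^*,s),\qquad \gamma=\frac{\sigma-s^*}{2dp}.
\]
Constants implied by $\lesssim$ may depend on $d,p,s,\sigma,B,I$, the $b_j$, and any subscript shown. Write $E_j$ for integration of the $j$th variable against $\mu_j$, and put $Q_j=\mathrm{id}-E_j$.

In this subsection, \emph{polynomial} means real trigonometric polynomial, and degrees are counted in each variable separately. For $M\ge2$, let $n=2M+1$ and $y_a=2\pi a/n$ for $a=1,\ldots,n$. Let $\beta_a$ be the polynomial of degree $M$ that equals $1$ at $y_a$ and $0$ at the other nodes. Let $\Pi_M$ denote interpolation at these nodes in each $x$-variable. We use three classical facts \citep{Z59}:
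\begin{itemize}
\item $\sum_a|\beta_a|\lesssim\log M$;
\item differentiating a polynomial of degree $N$ multiplies its supremum norm by at most $N$ (Bernstein);
\item a function $\phi\in\CC^K$ is within $O(M^{-K}\|\phi\|_{\CC^K})$ of a polynomial of degree $M$ (Jackson, applied in each variable).
\end{itemize}
In particular,
\begin{equation}\label{jackson}
\|\Pi_M\phi\|_\infty\lesssim(\log M)^d\|\phi\|_\infty,\qquad
\|\phi-\Pi_M\phi\|_\infty\lesssim_K(\log M)^dM^{-K}\|\phi\|_{\CC^K}.
\end{equation}
The mean of a function of $t\in\TT$ is denoted by $\langle\cdot\rangle$.

\begin{lemma}\label{lem:wind}
Let $1\le k\le d$, and let $\rho(x_1,\ldots,x_k)$ be a polynomial of degree at most $M$ with $E_j\rho=0$ for all $j\le k$. Put $N_j=M^j$ for $j<k$ and $N_k=M^{\max(k-1,1)}$, so that $N_j\ge M$ and $\prod_jN_j\le M^\nu$. There are polynomials $G_j(x_j,t)$, of degree at most $M$ in $x_j$ and $O(N_j)$ in $t$, such that $E_jG_j=0$,
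\begin{equation}\label{means}
\Big\langle\prod_{j=1}^kG_j\Big\rangle=\rho,\qquad
\Big\langle\prod_{j\in T}G_j\Big\rangle=0\quad\text{for }\emptyset\ne T\subsetneq\{1,\ldots,k\},
\end{equation}
and
\begin{equation}\label{amp}
\prod_{j=1}^k\|G_j\|_\infty\lesssim(\log M)^{3d}M^{(d-1)/2}\|\rho\|_\infty.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} For $k=1$ take $G_1=\rho$. For $k\ge2$, take signs $\xi_{j,a}\in\{-1,1\}$ and define
\begin{align*}
\Gamma_j(x_j,t_j)&=\sum_{a=1}^n(Q_j\beta_a)(x_j)\,\xi_{j,a}\cos(at_j),\qquad j<k,\\
\Gamma_k(x_k,t_1,\ldots,t_{k-1})&=2^{k-1}\sum_{a_1,\ldots,a_{k-1}=1}^n\rho(y_{a_1},\ldots,y_{a_{k-1}},x_k)\prod_{j<k}\xi_{j,a_j}\cos(a_jt_j).
\end{align*}
Then $E_j\Gamma_j=0$ for all $j$. By orthogonality of the cosines, the mean of $\prod_{j\le k}\Gamma_j$ over $(t_1,\ldots,t_{k-1})\in\TT^{k-1}$ is
\[
\sum_{a_1,\ldots,a_{k-1}}\rho(y_{a_1},\ldots,y_{a_{k-1}},x_k)\prod_{j<k}(Q_j\beta_{a_j})(x_j)=Q_1\cdots Q_{k-1}\rho=\rho.
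\]
If $T$ is a non-empty proper subset, some angle $t_j$ occurs in exactly one factor of $\prod_{i\in T}\Gamma_i$. Indeed, take $j\in T$ if $k\notin T$, and $j\notin T$ otherwise. That factor has mean zero in $t_j$, so the product has mean zero.

Now let $\Lambda=2n+1$, and obtain each $G_j$ from $\Gamma_j$ by substituting $t_i=\Lambda^{i-1}t$. The degrees are as claimed. Every product above has degree at most $2n$ in each $t_i$. If $\sum_il_i\Lambda^{i-1}=0$ with integers $|l_i|\le2n$, then all $l_i$ vanish, since the first non-zero one would be divisible by $\Lambda$. The substitution therefore preserves the means, which proves \eqref{means}.

For $j<k$ we have $\|\Gamma_j\|_\infty\lesssim\log M$ for any signs. To bound $\Gamma_k$ we choose the signs independently and uniformly, as in the Salem--Zygmund argument \citep{K85}. A multilinear form of degree $k-1$ in independent signs has $L^q$ norm at most $q^{(k-1)/2}$ times its $L^2$ norm for $q\ge2$ \citep{B70}. So at each point, $\Gamma_k$ has $L^q$ norm at most $2^{k-1}(qn)^{(k-1)/2}\|\rho\|_\infty$. Also, $\Gamma_k$ has degree at most $n$ in its $k$ variables, so it equals its interpolant on a grid of $(2n+1)^k$ points. Hence
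\[
\mathrm E\|\Gamma_k\|_\infty\lesssim(\log M)^k(2n+1)^{k/q}(qn)^{(k-1)/2}\|\rho\|_\infty.
\]
Take $q=2+\log M$ and signs for which $\|\Gamma_k\|_\infty$ is at most its expectation. This gives \eqref{amp}. \hfill$\Box$

\medskip
Fix pairwise disjoint intervals $I_{m,S}\subset I$, indexed by $m\ge1$ and non-empty $S\subseteq\{1,\ldots,d\}$, with lengths a fixed multiple of $m^{-2}$. The next lemma treats one scale.

\begin{lemma}\label{lem:scale}
Let $M=2^m$. Let $r$ be a polynomial on $\TT^d$ of degree at most $M$ with
\[
\int r\,\dd\mu=0,\qquad \zeta:=m^{3d+2}M^{s^*}\|r\|_\infty\le1.
\]
There are $g_{j,m}\in\CC^\infty(\TT\times\RR)$ that are polynomials of degree at most $M$ in $x$, vanish for $v\notin\bigcup_SI_{m,S}$, and satisfy $E_jg_{j,m}=0$ and
\begin{equation}\label{gbound}
\|g_{j,m}\|_{\CC^q}\lesssim_q M^{\gamma q+d(q-p)}\zeta^{1/d}\qquad\text{for all integers }q\ge p.
\end{equation}
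Moreover, $D_m:=\int_I[\prod_j(b_j+g_{j,m})-\prod_jb_j]\,\dd v$ satisfies
\begin{equation}\label{Derr}
\|D_m-r\|_\infty\lesssim_KM^{-K}\qquad\text{for all }K>0.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} \emph{Decomposition of $r$.} Fix a non-zero smooth function with values in $[0,1]$ and compact support in $(0,1)$. Let $\chi_S$ be its affine copy on $I_{m,S}$, and put $\omega_S=\int\chi_S^{|S|}\,\dd v$, which is of order $m^{-2}$. Let $\tilde b_j=1+Q_j\Pi_Mb_j$. Then $E_j\tilde b_j=1$. Since $b_j=1+Q_jb_j$, \eqref{jackson} gives
\begin{equation}\label{btilde}
\|\tilde b_j-b_j\|_\infty\lesssim_KM^{-K}\qquad\text{for all }K.
\end{equation}
Define
\[
\bar b_S=\omega_S^{-1}\int\chi_S(v)^{|S|}\prod_{j\notin S}\tilde b_j(x_j,v)\,\dd v.
\]
This is a polynomial of degree at most $M$ in the variables outside $S$, with $\|\bar b_S\|_\infty\lesssim1$ and $\int\bar b_S\,\dd\mu=1$.

Let $H_T=\prod_{j\in T}Q_j\prod_{j\notin T}E_j$ be the Hoeffding projections, which sum to the identity. Define recursively, for $T\ne\emptyset$,
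\[
\rho_T=H_T\Big(r-\sum_{\emptyset\ne S\subsetneq T}\rho_S\bar b_S\Big).
\]
Then $\rho_T$ is a polynomial of degree at most $M$ in the variables of $T$. It satisfies $E_j\rho_T=0$ for $j\in T$ and $\|\rho_T\|_\infty\lesssim\|r\|_\infty$. We have $H_S(\rho_S\bar b_S)=\rho_S$, and $H_T(\rho_S\bar b_S)=0$ unless $S\subseteq T$. Since also $H_\emptyset r=0$, every $H_T$ annihilates $r-\sum_S\rho_S\bar b_S$. Therefore
\begin{equation}\label{decomp}
r=\sum_{S\ne\emptyset}\rho_S\bar b_S.
\end{equation}

\emph{Definition of $g_{j,m}$.} For each $S$ with $\rho_S\ne0$, apply Lemma~\ref{lem:wind} to $\rho_S$ to obtain $G_j$ and $N_j$ for $j\in S$. Define $\alpha_S>0$ by
\[
\alpha_S^{|S|}=\omega_S^{-1}\prod_{j\in S}N_j^p\|G_j\|_\infty.
\]
By \eqref{amp} and \eqref{sstar}, $\alpha_S^{|S|}\lesssim\zeta$, so $\alpha_S\lesssim\zeta^{1/d}\le1$. With $\lambda=M^\gamma$, set
\[
g_{j,m}(x,v)=\frac{\alpha_S}{N_j^p\|G_j\|_\infty}\,\chi_S(v)\,G_j(x,\lambda v)\qquad\text{for }j\in S,\ v\in I_{m,S},
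\]
and set $g_{j,m}=0$ in all other cases. By Bernstein's inequality and $m^2\lesssim M\le N_j$, each derivative costs a factor $O(\lambda N_j)$. The $\CC^q$ norm on $I_{m,S}$ is thus $\lesssim_q\alpha_S\lambda^qN_j^{q-p}$. Since $N_j\le M^d$, this proves \eqref{gbound}.

\emph{The error.} Fix $x_1,\ldots,x_d$. The contribution of $I_{m,S}$ to $D_m$ is
\[
\sum_{\emptyset\ne T\subseteq S}\int A_T(v)P_T(\lambda v)\,\dd v,\qquad
A_T=\chi_S^{|T|}\prod_{j\notin T}b_j,\qquad P_T=\prod_{j\in T}\frac{\alpha_S\,G_j}{N_j^p\|G_j\|_\infty}.
\]
Here $\|P_T\|_\infty\lesssim1$, so the $l$th mean-zero periodic primitive of $P_T-\langle P_T\rangle$ is $\lesssim_l1$. The function $A_T$ has compact support in $I_{m,S}$, and its $l$th derivative is $\lesssim_lm^{2l}$. Integrating by parts $l$ times gives
\[
\Big|\int A_T(v)P_T(\lambda v)\,\dd v-\langle P_T\rangle\int A_T(v)\,\dd v\Big|\lesssim_l(m^2/\lambda)^l,
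\]
which is $O(M^{-K})$ when $l>K/\gamma$. By \eqref{means}, $\langle P_T\rangle=0$ for $T\ne S$ and $\langle P_S\rangle=\rho_S/\omega_S$. By \eqref{btilde}, the contribution of $I_{m,S}$ is therefore $\rho_S\bar b_S+O(M^{-K})$. Summing over $S$ and using \eqref{decomp} gives \eqref{Derr}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop}.} Let $m_0$ be large, depending only on $\varepsilon$ and the implied constants. Choose $\delta$ so that the extended function satisfies $\|f\|_\infty\le2^{-m_0\sigma}$. Starting from $f_{m_0}=f$, define for $m\ge m_0$ and $M=2^m$
\[
r_m=\Pi_Mf_m-\int\Pi_Mf_m\,\dd\mu,\qquad f_{m+1}=f_m-D_m,
\]
where $g_{j,m}$ and $D_m$ come from Lemma~\ref{lem:scale} with $r=r_m$. Since $E_j(b_j+g_{j,m})=E_jb_j=1$, we have $\int D_m\,\dd\mu=0$, and hence $\int f_m\,\dd\mu=0$. We show by induction that the lemma applies at every step and that
\begin{equation}\label{induct}
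\|f_m\|_\infty\le M^{-\sigma},\qquad\|g_{j,m}\|_{\CC^p}\le M^{-p\gamma/2}.
\end{equation}

Assume the first bound at step $m$ and both bounds at all earlier steps. By \eqref{jackson}, $\|r_m\|_\infty\lesssim m^dM^{-\sigma}$. Hence $\zeta\lesssim m^{4d+2}M^{-2dp\gamma}$, and $\zeta\le1$ if $m_0$ is large. Then \eqref{gbound} gives $\|g_{j,m}\|_{\CC^p}\lesssim m^5M^{-p\gamma}$, which implies the second bound if $m_0$ is large.

Different steps use disjoint intervals, so
\begin{equation}\label{partial}
f-f_m=\int_I\Big[\prod_j\Big(b_j+\sum_{m_0\le i<m}g_{j,i}\Big)-\prod_jb_j\Big]\dd v,
\end{equation}
and the inner sums are bounded by $1$. Replacing each $b_j$ by $\tilde b_j$ turns the right side into a polynomial of degree at most $M$, and changes it by $O(M^{-K})$ for every $K$. Thus $\|(\mathrm{id}-\Pi_M)(f-f_m)\|_\infty\lesssim_KM^{-K}$. Since $\int f_m\,\dd\mu=0$, we also have $\|f_m-r_m\|_\infty\le2\|f_m-\Pi_Mf_m\|_\infty$. Together with \eqref{Derr}, this gives
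\begin{equation}\label{next}
\|f_{m+1}\|_\infty\lesssim_K\|f-\Pi_Mf\|_\infty+M^{-K}\qquad\text{for all }K.
\end{equation}
With $K=s$, the right side is $O(m^dM^{-s})$. As $\sigma<s$, we get $\|f_{m+1}\|_\infty\le(2M)^{-\sigma}$ if $m_0$ is large. No constant above depends on $m$ or $m_0$, so the induction is complete.

By \eqref{induct}, the series $g_j=\sum_{m\ge m_0}g_{j,m}$ converges in $\CC^p$, with norm at most $\varepsilon$ if $m_0$ is large. Letting $m\to\infty$ in \eqref{partial} gives \eqref{absorb}. If $f\in\CC^\infty$, then \eqref{next} and \eqref{jackson} show that $\|f_m\|_\infty$, and hence $\zeta$, decays faster than every power of $M$. By \eqref{gbound}, the series then converges in every $\CC^q$. \hfill$\Box$

\subsection{Proofs of Theorem~\ref{thm:smooth}(a), Theorem~\ref{thm:SI} and the corollaries}\label{app:pos}

\textbf{Proof of Theorem~\ref{thm:smooth}(a).} Fix $0<\alpha<\min c$. Extend $c-\alpha$ to a non-negative, compactly supported function in $\CC^s(\RR^d)$. Its convolutions with product Gaussian kernels are bounded in $\CC^s$ and converge to it uniformly as the bandwidth tends to zero. Each convolution is the limit of its Riemann sums in every $\CC^k([0,1]^d)$. Hence there is $B$, depending only on $c$ and $\alpha$, such that for every $\delta>0$ we can find a finite sum
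\[
\bar c(\boldsymbol u)=\sum_i\pi_i\prod_{j=1}^d\phi_{ij}(u_j)\quad\text{with}\quad
\|c-\alpha-\bar c\|_\infty\le\delta/3,\qquad\|c-\bar c\|_{\CC^s}\le B-2.
\]
Here $\pi_i>0$, and the $\phi_{ij}$ are strictly positive $\CC^\infty$ probability densities on $[0,1]$.

Take $\delta\le\alpha$ as given by Proposition~\ref{prop} for this $B$, with Lebesgue measure, $I=[0,\alpha/2]$, $b_j=1$ and $\varepsilon=1/2$. Integration gives $|1-\alpha-\sum_i\pi_i|\le\delta/3$. So there are disjoint open intervals $J_i\subset(\alpha/2,1)$ of lengths $\pi_i$. For smooth $\chi_i$ with values in $[0,1]$ and compact support in $J_i$, put
\[
\bar c_j(u,v)=1+\sum_i\chi_i(v)\{\phi_{ij}(u)-1\}.
\]
These functions are smooth and strictly positive, integrate to one in $u$, and equal $1$ for $v\in I$. As each $\chi_i$ tends to the indicator of $J_i$ in $L^1$, the function $\int_0^1\prod_j\bar c_j\,\dd v$ tends to $1-\sum_i\pi_i+\bar c$ in every $\CC^k$. Choose the $\chi_i$ so that the distance in $\CC^s$ is at most $\delta/3$. Then $f=c-\int_0^1\prod_j\bar c_j\,\dd v$ satisfies $\|f\|_{\CC^s}\le B$ and $\|f\|_\infty\le\delta$, and it has integral zero.

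Let $g_j$ be given by Proposition~\ref{prop}. The functions $c_j=\bar c_j+g_j$ are strictly positive and satisfy \eqref{model}. They are copula densities by Remark~\ref{rem:margin}. If $c\in\CC^\infty$, then $f\in\CC^\infty$, and so the $c_j$ can be taken in $\CC^\infty$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:SI}.} Let $\mu_j$ be the image of $w_j(u)\,\dd u$ under $\tau_j$. Then $\int b_j\,\dd\mu_j=1$ and $\int f\,\dd\mu=\int(c-c^0)=0$. Let $b_{\min}>0$ be a lower bound for all the $b_j$. We may assume that $\varepsilon\le b_{\min}\min(1/2,\kappa/4)$. Take $g_j$ from Proposition~\ref{prop}. The functions \eqref{newlinks} are non-negative, integrate to one in $u$, and satisfy \eqref{model} by \eqref{absorb}. So they are copula densities by Remark~\ref{rem:margin}.

For $v\in I$, the function $w_j(u)\,\partial_vg_j(\tau_j(u),v)$ has integral zero in $u$ and is at most $(\varepsilon/b_{\min})\,c_j^0(u,v)$ in absolute value. Integrating it over $(0,u)$ or over $(u,1)$ gives
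\[
|\partial_vC_j-\partial_vC_j^0|\le\frac{\varepsilon}{b_{\min}}\min(C_j^0,1-C_j^0)\le\frac\kappa2\,C_j^0(1-C_j^0)\le-\frac12\,\partial_vC_j^0.
\]
Thus $\partial_vC_j\le\frac12\partial_vC_j^0\le0$ on $I$. Outside $I$ and at its endpoints, $C_j=C_j^0$. Hence $c_j$ is SI. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:two}.} The function $f=c_\vartheta-c^0$ is in $\CC^\infty$ and tends to zero in every $\CC^k$ as $\vartheta\to0$. Apply Theorem~\ref{thm:SI}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:ident}.} Let $\mu_j$ and $\varepsilon$ be as in the proof of Theorem~\ref{thm:SI}, and put
\[
f_t=-\int_J\Big[\prod_j(b_j+th_j)-\prod_jb_j\Big]\dd v.
\]
This function is in $\CC^\infty$, has $\mu$-integral zero, and tends to zero in every $\CC^k$ as $t\to0$. For small $|t|$, apply Proposition~\ref{prop} to $f_t$ on a compact interval contained in $I\setminus J$, with $\varepsilon/2$ in place of $\varepsilon$. Call the resulting functions $\tilde g_j$, and put $g_j=th_j+\tilde g_j$. The two changes have disjoint supports in $v$, and their effects on the density cancel. For small $|t|$ we have $\|g_j\|_{\CC^1}\le\varepsilon$. The proof of Theorem~\ref{thm:SI} then shows that the links \eqref{newlinks} are SI copula densities. \hfill$\Box$

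\subsection{Proof of Theorem~\ref{thm:smooth}(b)}\label{app:neg}

Let $\mathcal F_L$ be the set of functions \eqref{model} with $\|c_j\|_{\CC^p}\le L$ for all $j$. It suffices to show that $\mathcal F_L\cap\mathcal P^s$ is nowhere dense in $\mathcal P^s$ for each integer $L$. In this subsection, implied constants do not depend on $M$ or on the element of $\mathcal F_L$, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

Fix a smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\int\psi^2=1$. For an integer $M\ge2$, the functions $\psi_a(u)=M^{1/2}\psi(Mu-a+1)$, $a=1,\ldots,M$, are orthonormal. Let $\Psi c\in(\RR^M)^{\otimes d}$ be the array of coefficients $\int c(\boldsymbol u)\prod_j\psi_{a_j}(u_j)\,\dd\boldsymbol u$.

\begin{lemma}\label{lem:cover}
For $0<\eta<1$, the set $\Psi\mathcal F_L$ can be covered by $\exp\{O(M^{d-\eta}\log M)\}$ closed balls of radius $O(M^{-s^*+(dp+1/2)\eta})$.
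\end{lemma}

\noindent\textbf{Proof.} For $c\in\mathcal F_L$, we have
\[
\Psi c=\int_0^1z_1(v)\otimes\cdots\otimes z_d(v)\,\dd v,\qquad z_j(v)=\Big(\int_0^1c_j(u,v)\psi_a(u)\,\dd u\Big)_{a\le M}.
\]
By Bessel's inequality, $z_j$ and its first $p$ derivatives have norm at most $L$.

Let $N_0=1$ and $N_k=\lceil M^{k-\eta}\rceil$ for $1\le k\le d-1$. For such $k$, let $P_kz_j$ be the piecewise Taylor polynomial of $z_j$ of degree $p-1$ on $N_k$ equal cells, so that $|z_j-P_kz_j|\le LN_k^{-p}$. Put $P_0=0$, $P_d=\mathrm{id}$ and $z_{j,k}=(P_k-P_{k-1})z_j$. Then
\[
z_j=\sum_{k=1}^dz_{j,k},\qquad|z_{j,k}(v)|\le2LN_{k-1}^{-p}.
\]
So $\Psi c$ is the sum of the $d^d$ tensors
\[
Z_{\boldsymbol k}=\int_0^1z_{1,k_1}(v)\otimes\cdots\otimes z_{d,k_d}(v)\,\dd v,\qquad\boldsymbol k\in\{1,\ldots,d\}^d.
\]
It suffices to cover the possible values of each $Z_{\boldsymbol k}$ as in the statement. Fix $\boldsymbol k$ and relabel the variables so that $k_1\le\cdots\le k_d$.

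\emph{Case 1: $k_i\le i$ for some $i\le d-1$.} The common refinement of the first $i$ partitions has at most $dN_i$ cells. On each cell, $z_{1,k_1},\ldots,z_{i,k_i}$ are algebraic polynomials of degree less than $p$, with norm at most $2L$. When the cell is rescaled to $[0,1]$, their coefficient vectors have norm $O(1)$; to see this, apply the equivalence of norms on scalar polynomials in each direction of $\RR^M$. Expanding these polynomials writes $Z_{\boldsymbol k}$ as a sum of $O(N_i)$ tensors
\[
e_1\otimes\cdots\otimes e_i\otimes W,\qquad e_j\in\RR^M,\quad W\in(\RR^M)^{\otimes(d-i)},\quad|e_j|,|W|=O(1).
\]
The number of coordinates involved is $O(N_i(M+M^{d-i}))=O(M^{d-\eta})$.

\emph{Case 2: $k_i\ge i+1$ for all $i\le d-1$.} Then $k_d=d$, and the integrand of $Z_{\boldsymbol k}$ has norm at most
\[
\Delta=(2L)^d\,(N_1N_2\cdots N_{d-1})^{-p}\,N_{d-1}^{-p}\le(2L)^dM^{-p\nu+dp\eta}.
\]
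We use Maurey's sampling argument \citep{P81}. Average the integrand over $N_{d-1}$ independent uniform values of $v$. The mean squared distance from this average to $Z_{\boldsymbol k}$ is at most $\Delta^2/N_{d-1}$. So for some choice of the values, the distance is at most
\[
\Delta N_{d-1}^{-1/2}=O\big(M^{-s^*+(dp+1/2)\eta}\big).
\]
The average consists of $N_{d-1}$ tensor products of $d$ vectors of norm $O(1)$. It involves $dMN_{d-1}=O(M^{d-\eta})$ coordinates.

In both cases, round every coordinate to a multiple of $M^{-s^*-2d}$. There are $O(M^d)$ terms, and each factor of each term moves by $O(M^{d/2-s^*-2d})$. So the tensor moves by $O(M^{-s^*})$. Each of the $O(M^{d-\eta})$ rounded coordinates takes $O(M^{s^*+2d})$ values. The rounded tensors are the required centres. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:smooth}(b).} Choose $\eta\in(0,1)$ with $s<s^*-(dp+1/2)\eta$. Suppose that the closure of $\mathcal F_L\cap\mathcal P^s$ contains a neighbourhood of some $c^0$ in $\mathcal P^s$. For an array $\xi$ of $M^d$ signs, put
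\[
f_\xi(\boldsymbol u)=M^{-s-d/2}\sum_{a_1,\ldots,a_d}\xi_{a_1,\ldots,a_d}\prod_{j=1}^d\psi_{a_j}(u_j).
\]
The summands have disjoint supports, so $\|f_\xi\|_{\CC^s}=O(1)$ uniformly in $M$ and $\xi$. Also, $f_\xi$ integrates to zero in each variable. Hence there is a fixed $t>0$ such that all the functions $c^0+tf_\xi$ lie in the neighbourhood. Since $\Psi$ is continuous, the balls of Lemma~\ref{lem:cover} cover all the points
\[
\Psi(c^0+tf_\xi)=\Psi c^0+tM^{-s-d/2}\xi.
\]
By the Varshamov--Gilbert bound \citep[Lemma 2.9]{T09}, for $M^d\ge8$ there are at least $2^{M^d/8}$ sign arrays, any two of which differ in at least $M^d/8$ places. The corresponding points are at least $tM^{-s}/\sqrt2$ apart. For large $M$, each ball contains at most one of them, by the choice of $\eta$. This gives $M^d=O(M^{d-\eta}\log M)$, a contradiction. \hfill$\Box$

\end{document}
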